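\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\begin{center}
{\large\bf EXACT CONVERGENCE ASYMPTOTICS FOR THE GIBBS SAMPLER OF THE SINGLE PENALTY RELEVANCE VECTOR MACHINE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The single penalty relevance vector machine (SPRVM) is a Bayesian kernel regression model fitted by a two block Gibbs sampler. Dixit and Roy gave conditions under which this sampler converges at some unspecified geometric rate. We replace their upper bound by an asymptotic equality. For every kernel, dataset and conjugate prior with a proper posterior, and for all starting values except possibly one, the total variation distance after $t$ iterations is asymptotic to $Ct^{-\gamma}\rho^t$, where $C>0$, $\rho<1$ and $\gamma\in\{0,1/2,3/2\}$. When $\gamma>0$, the rate $\rho$ is an explicit ratio of gamma functions. For power priors, two inequalities on the posterior density of the penalty guarantee that $\gamma=3/2$. For data drawn from the model they hold with probability tending to one as the Fisher information grows, uniformly over all kernels and designs. With $n$ observations and the prior recommended by Dixit and Roy, the rate is then exactly $\Gamma(n/2)^2/\{\Gamma((n-1)/2)\Gamma((n+1)/2)\}$.
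\end{abstract}

\section{Introduction}

Consider responses $y_1,\dots,y_n$ observed at covariate vectors $x_1,\dots,x_n\in\mathbb R^p$, and suppose that the response at a new covariate vector is to be predicted. The relevance vector machine of \citet{tip} writes the regression function as an intercept plus a combination of $n$ kernel functions, and gives each coefficient its own penalty parameter. \citet{dr} introduced the single penalty relevance vector machine (SPRVM), where all coefficients share one penalty. Its predictions are computed by Gibbs sampling, so their accuracy depends on how quickly a Markov chain approaches the posterior.

The main result of \citet{dr}, their Theorem 3.2, states that this chain is geometrically ergodic under three conditions on the prior and the kernel. The proof uses a drift inequality of the kind developed for linear mixed models by \citet{rh} and \citet{ah}. Recently, \citet{awa} and \citet{dh} established geometric ergodicity for related models with scale mixtures of normal effects. These results show that a geometric rate exists, but they do not identify it.

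Sharp rates are known for some simpler samplers. \citet{dks08} diagonalized Gibbs samplers for conjugate exponential families by orthogonal polynomials, and \citet{dks10} treated further examples using an explicit monotone eigenfunction. For hierarchical inverse problems, which are structurally close to SPRVM, \citet{aga} used a scaling analysis to show that the precision chain slows down as the dimension grows. We are not aware of an exact rate for the SPRVM sampler in the literature.

We show that whenever the posterior is proper, the total variation distance of the SPRVM sampler behaves like $Ct^{-\gamma}\rho^t$ with $\gamma\in\{0,1/2,3/2\}$. We give explicit lower and upper bounds on $\rho$, and conditions under which they coincide and $\gamma=3/2$. For power priors these conditions hold for most informative datasets generated by the model. The rate is then a known function of $n$ and the prior exponent alone.

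The proofs adapt several existing ideas. On the logarithmic scale, the penalty chain resembles a random walk in its tails; such behavior of Gibbs samplers was studied by \citet{pr}. The related comparison of Hankel type operators with convolutions goes back to \citet{how}. The factor $t^{-3/2}$ is classical for random walks with negative drift that stay positive \citep{igl}. We obtain it by expanding a weighted resolvent at the edge of the spectrum, as \citet{rau} and \citet{jk} did for Schr\"odinger operators. Our upper bound on $\rho$ uses monotone test functions, in the spirit of \citet{lt}, \citet{cw} and \citet{sal}.

Section \ref{s2} recalls the model and the sampler. Section \ref{s3} states the results, Section \ref{s4} applies them to the recommended prior, and Section \ref{s5} concludes. Lemmas and proofs are collected in two appendices.

\section{Single Penalty Relevance Vector Machine}\label{s2}

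Let $k_\theta$ be a kernel, and let $K$ be the $n\times(n+1)$ matrix with $i$th row $(1,k_\theta(x_i,x_1),\dots,k_\theta(x_i,x_n))$. The SPRVM is
\[
y|\beta\sim N(K\beta,\xi^{-1}I),\qquad \beta|\lambda\sim N(0,\lambda^{-1}I),
\]
with a prior density on $\lambda$ proportional to $\lambda^{a-1}e^{-b\lambda}$. The values of $\theta$, $\xi>0$, $a\in\mathbb R$ and $b\ge0$ are fixed. The priors with $b=0$ are called power priors. Let $r\in\{1,\dots,n\}$ be the rank of $K$, and put
\[
A=\frac{n+1}{2}+a,\qquad \alpha_+=\frac{n+1}{2},\qquad \alpha_-=\frac{n+1-r}{2}.
\]
Let $d_1\ge\dots\ge d_r>0$ be the positive eigenvalues of $\xi KK^T$. Let $z_1,\dots,z_r$ be the coordinates of $\sqrt\xi\,y$ along corresponding orthonormal eigenvectors. Integrating out $\beta$ shows that the marginal \emph{posterior} density of $\lambda$, which we denote by $\pi$, satisfies
\begin{align}
\pi(\lambda)&\propto\lambda^{A-1}e^{-b\lambda}M(\lambda),\label{eq:pi}\\
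M(\lambda)&=\lambda^{-\alpha_-}\prod_{i=1}^r(\lambda+d_i)^{-1/2}\exp\Big\{\frac{z_i^2d_i}{2(\lambda+d_i)}\Big\}.\label{eq:M}
\end{align}
The right side of \eqref{eq:pi} is of order $\lambda^{a+r/2-1}$ at zero and $\lambda^{a-1}e^{-b\lambda}$ at infinity. Hence the posterior $\Pi$ of $(\beta,\lambda)$ is proper if and only if
\begin{equation}\label{eq:proper}
a>-r/2,\quad\text{and either } b>0 \text{ or } a<0.
\end{equation}
In that case $A>\alpha_-\ge1/2$.

One iteration of the Gibbs sampler draws, in this order,
\begin{align}
\beta|\lambda,y&\sim N\big((K^TK+\lambda\xi^{-1}I)^{-1}K^Ty,\ (\xi K^TK+\lambda I)^{-1}\big),\label{eq:fb}\\
\lambda|\beta,y&\sim \text{Gamma}\big(A,\ b+\|\beta\|^2/2\big).\label{eq:fl}
\end{align}
Let $D_t(\lambda_0)$ be the total variation distance, taken as a supremum over events, between $\Pi$ and the law of $(\beta^{(t)},\lambda^{(t)})$ when $\lambda^{(0)}=\lambda_0$. Geometric ergodicity means that
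\begin{equation}\label{eq:ge}
D_t(\lambda_0)\le G(\lambda_0)\rho^t\quad\text{for all }t\ge1,\ \lambda_0>0,
\end{equation}
for some finite function $G$ and some $\rho<1$.

\section{Convergence of the SPRVM Gibbs Sampler}\label{s3}

For $x,x'>0$ define
\[
R(x,x')=\frac{\Gamma((x+x')/2)^2}{\Gamma(x)\Gamma(x')}.
\]
Since $\Gamma$ is strictly log convex, $R(x,x')<1$ when $x\ne x'$. Set
\[
\rho_-=R(A,\alpha_-),\qquad
\rho_+=\begin{cases}R(A,\alpha_+),&b=0,\\0,&b>0,\end{cases}
\qquad \rho_e=\max(\rho_-,\rho_+).
\]
The numbers $\rho_-$ and $\rho_+$ come from excursions of $\lambda$ towards zero and infinity. Under \eqref{eq:proper} we have $0<\rho_e<1$.

\begin{theorem}\label{t1}
Suppose that the posterior is proper. There are constants $\rho\in[\rho_e,1)$ and $\gamma\in\{0,1/2,3/2\}$, not depending on $\lambda_0$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\lambda_0>0$ the limit
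\[
C(\lambda_0)=\lim_{t\to\infty}t^{\gamma}\rho^{-t}D_t(\lambda_0)
\]
exists and is finite. It is positive for all $\lambda_0$ with at most one exception.
\item If $\gamma>0$, then $\rho=\rho_e$.
\item For all $t\ge1$ and $\lambda_0>0$,
\[
D_t(\lambda_0)\le\frac{A^{1/4}}{3\sqrt{\lambda_0\pi(\lambda_0)}}\,\rho^{t-1}.
\]
\end{enumerate}
In particular, $\rho$ is the smallest constant for which \eqref{eq:ge} holds.
\end{theorem}

\noindent This theorem and the two that follow are proved in Appendix B.

\begin{remark}\rm
Theorem \ref{t1} covers every case in which the conclusion of Theorem 3.2 of \citet{dr} is meaningful. Their proof deduces $r=n$ from their condition (iii), and this step can fail. For $x_i=i$ and $k_\theta(x,x')=1+xx'$, condition (iii) holds but $r=2$. With $a=-1$, $b=0$ and $n\ge5$, all three of their conditions hold although the posterior is improper. For this reason we work with the rank directly.
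\end{remark}

The next theorem bounds $\rho$ from above, and identifies both $\rho$ and $\gamma$ when the bound meets $\rho_+$.

\begin{theorem}\label{t2}
Suppose that the posterior is proper and that $s>0$ and $m>0$ satisfy
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle s^2\int_0^x\lambda^{-1}\pi(\lambda)\,d\lambda\le\pi(x)$ for all $0<x\le m$,
\item $\displaystyle s\int_x^\infty\lambda^{s}\pi(\lambda)\,d\lambda\le x^{s+1}\pi(x)$ for all $x\ge m$.
\end{enumerate}
Then $\rho\le R(A,A+2s)$. If moreover $b=0$ and $s=-a/2$, then
\begin{equation}\label{eq:exact}
\rho=\frac{\Gamma\big(\frac{n+1+a}{2}\big)^2}{\Gamma\big(\frac{n+1}{2}\big)\Gamma\big(\frac{n+1}{2}+a\big)}
\qquad\text{and}\qquad\gamma=\frac32.
\end{equation}
\end{theorem}

\begin{remark}\rm
Conditions (i) and (ii) involve only the elementary function in \eqref{eq:pi}, and its normalizing constant cancels. If $a+r/2>1$, the behavior of $\pi$ at zero and infinity shows that they hold with $m=1$ for all small $s$. Thus Theorem \ref{t2} also gives explicit bounds when $b>0$.
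\end{remark}

To see how often \eqref{eq:exact} holds, suppose that the responses come from the model with some penalty $\lambda_*>0$, that is,
\begin{equation}\label{eq:data}
y\sim N(0,\ \xi^{-1}I+\lambda_*^{-1}KK^T).
\end{equation}
The Fisher information for $\log\lambda$ at $\lambda_*$ is $H_*/2$, where
\[
H_*=\sum_{i=1}^r\Big(\frac{d_i}{\lambda_*+d_i}\Big)^2.
\]

\begin{theorem}\label{t3}
Let $b=0$, $a<0$ and $\varepsilon>0$. There is a finite $H_0$, depending only on $a$ and $\varepsilon$, with the following property. For all $n$, $K$, $\xi$ and $\lambda_*$ with $H_*\ge H_0$, the posterior is proper, and with probability at least $1-\varepsilon$ under \eqref{eq:data}, conditions (i) and (ii) hold for $s=-a/2$ and some $m$. On this event \eqref{eq:exact} holds.
\end{theorem}

\begin{remark}\rm
Take a Gaussian or Laplace kernel, fix $(\theta,\xi,\lambda_*)$, and draw the covariates independently from a distribution with infinite support. For each $j$, the $j$th largest eigenvalue of the Gram matrix, divided by $n$, has a positive limit \citep{kg}. The square of this eigenvalue is at most $d_j/\xi$. Hence $H_*\to\infty$, and \eqref{eq:exact} holds with probability tending to one.
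\end{remark}

\begin{remark}\rm
Some condition on the data is needed for \eqref{eq:exact}. Let $a=-1$ and $b=0$, and fix $n$, $r\ge3$, $\xi$ and $y$. By \eqref{eq:pi}, the density of $\log\lambda$ is within a fixed factor of its maximum throughout $[\log d_3,\log d_2]$. Its variance therefore diverges as $d_2/d_3\to\infty$, which happens for the Gaussian kernel when distinct covariates merge into two clusters. The constant $\rho$ is an operator norm (Appendix A), so it is at least the lag one autocorrelation $1-(\log\Gamma)''(A)/\mathrm{Var}(\log\lambda|y)$ of $\log\lambda$. Eventually $\rho>\rho_e$, and then $\gamma=0$.
\end{remark}

\section{The Recommended Prior}\label{s4}

\citet{dr} recommend $a=-1$ and $b=0$. For this prior,
\[
\rho_+=\frac{\Gamma(n/2)^2}{\Gamma((n-1)/2)\,\Gamma((n+1)/2)}=1-\frac1{2n}+O(n^{-2}).
\]
By Theorem \ref{t1}, no kernel, tuning parameters or responses give a rate smaller than $\rho_+$. If the conditions of Theorem \ref{t2} hold with $s=1/2$, then
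\[
D_t(\lambda_0)=\{C(\lambda_0)+o(1)\}\,t^{-3/2}\rho_+^t .
\]
The training sets in \citet{dr} have sizes 50 and 60, for which $\rho_+\approx0.9898$ and $0.9916$. At these rates the bound in Theorem \ref{t1}(c) falls by a factor of ten every 226 and 272 iterations, respectively.

The rate also controls the Monte Carlo error. The lag $t$ autocorrelation of any square integrable function of $\beta$ is at most $\rho^t$. Hence the asymptotic variance of a prediction is at most $(1+\rho)/(1-\rho)$ times its posterior variance, and this factor is asymptotic to $4n$ when $\rho=\rho_+$.

Theorem \ref{t3} concerns data drawn from \eqref{eq:data}. For other data, including standardized responses, conditions (i) and (ii) have to be checked. We have not checked them for the datasets of \citet{dr}.

\section{Conclusion}\label{s5}

We have found the asymptotic form of the total variation distance of the SPRVM Gibbs sampler for every proper posterior. For power priors and typical informative data from the model, the exponential rate is given in closed form and the polynomial correction is $t^{-3/2}$. When $\gamma=0$ we have bounds on the rate but no closed form. We also do not exhibit a dataset with the borderline exponent $\gamma=1/2$.

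\section{Appendix A: Some Useful Lemmas}

\noindent\textbf{Notation:} In Lemmas \ref{l1}--\ref{l6} we assume \eqref{eq:proper}, condition on $y$, and let constants depend on the data. For functions of $\lambda$, inner products and norms refer to $\pi$. Put $T=\|\beta\|^2/2$ and $Uf=E[f(\lambda)|\beta]$. The Markov operator of the $\lambda$ chain is $Q=U^*U$, which is self-adjoint and nonnegative \citep{lwk}. We \emph{define} $\rho$ as the norm of $Q$ on the mean zero functions in $L^2(\pi)$.

Write $u=\log\lambda$ and $q(u)=\lambda\pi(\lambda)$. The map $f\mapsto f\sqrt q$ is unitary from $L^2(\pi)$ onto $L^2(\mathbb R)$. It carries the operator $f\mapsto Qf-Ef$ to an operator $S\ge0$ with $\|S\|=\rho$. With $c_\pm=(A+\alpha_\pm)/2$, let
\[
h_\pm(u)=\frac{\Gamma(2c_\pm)}{\Gamma(A)\Gamma(\alpha_\pm)}\Big(2\cosh\frac u2\Big)^{-2c_\pm},\qquad
\tau_\pm(\omega)=\frac{\Gamma(c_\pm+i\omega)\Gamma(c_\pm-i\omega)}{\Gamma(A)\Gamma(\alpha_\pm)},
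\]
except that $h_+=\tau_+=0$ when $b>0$. By the beta integral, $\tau_\pm$ is the Fourier transform of $h_\pm$. Let $S_\pm$ be the operator on $L^2(\mathbb R_\pm)$ with kernel $h_\pm(u-u')-h_\pm(u+u')$. It is convolution by $h_\pm$ on odd functions, so its spectrum is $[0,\rho_\pm]$. Put $S_0=S_-\oplus S_+$.

We use three standard results from \citet{rs}.
\begin{itemize}
\item Weyl's theorem (Theorem XIII.14): bounded self-adjoint operators with a compact difference have the same essential spectrum.
\item The analytic Fredholm theorem (Theorem VI.14): if $B(\zeta)$ is an analytic family of compact operators on a disc and $I-B(\zeta)$ is invertible somewhere, then its inverse is meromorphic.
\item Stone's formula (Theorem VII.13), in the following form: on an interval where $W(z-S)^{-1}W$ extends continuously from both half planes, the spectral measure of $S$, multiplied on both sides by a bounded operator $W$, has density $(2\pi i)^{-1}W\{(x-i0-S)^{-1}-(x+i0-S)^{-1}\}W$.
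\end{itemize}

\begin{lemma}\label{l1}
Let $\phi(\beta)$ be the density of \eqref{eq:fb} at $\lambda=\lambda_0$ with respect to the posterior law of $\beta$. Then
\[
\phi\le\frac{\sqrt{A/(2\pi)}}{\lambda_0\pi(\lambda_0)}.
\]
If $f\in L^1(\pi)$ is nondecreasing and not constant, then $Qf$ is finite and strictly increasing.
\end{lemma}

\pf By Bayes' formula, $\lambda_0\pi(\lambda_0)\phi(\beta)=x^Ae^{-x}/\Gamma(A)$ with $x=\lambda_0(b+T)$. This is largest at $x=A$, and Stirling's lower bound on $\Gamma(A)$ gives the first claim. It follows that $Qf(\lambda_0)=\ip{U^*\phi}{f}$ is finite.

For fixed $x>0$, the probability $g(T)=\Pr(\lambda>x|\beta)$ is strictly decreasing in $T$. Hence
\[
\frac{d}{d\lambda}Q1_{(x,\infty)}(\lambda)=-\mathrm{Cov}(T,g(T)|\lambda)>0.
\]
For $\lambda_1<\lambda_2$, integrating $Q1_{(x,\infty)}(\lambda_2)-Q1_{(x,\infty)}(\lambda_1)$ against $df(x)$ gives $Qf(\lambda_2)>Qf(\lambda_1)$.

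\begin{lemma}\label{l2}
Let $W$ be multiplication by $e^{-\eta|u|}$. For small $\eta>0$ we have $W^{-1}\sqrt q\in L^2(\mathbb R)$ and $S=S_0+WVW$, where $V$ is self-adjoint and Hilbert--Schmidt. Consequently $\rho_e\le\rho<1$.
\end{lemma}

\pf Let $\lambda=e^u$, $\lambda'=e^{u'}$ and $x=\lambda+\lambda'$. Tilting the law of $\beta$ given $\lambda$ by $e^{-\lambda'T}$ gives its law at penalty $x$, with normalizing constant $M(x)/M(\lambda)$. By \eqref{eq:fl}, the transition density from $u$ to $u'$ is therefore
\[
\Big(\frac{\lambda'}{x}\Big)^Ae^{-b\lambda'}\frac{M(x)}{M(\lambda)}N(x),
\qquad N(x)=\frac{E[(bx+xT)^A\,|\,\lambda=x]}{\Gamma(A)}.
\]
Multiplying by $\sqrt{q(u)/q(u')}$ shows that $S$ has kernel $\tilde S(u,u')-\sqrt{q(u)q(u')}$, where
\begin{equation}\label{eq:ker}
\tilde S(u,u')=\Big(2\cosh\frac{u-u'}2\Big)^{-A}\frac{M(x)}{\sqrt{M(\lambda)M(\lambda')}}\,e^{-bx/2}N(x).
\end{equation}

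Let $w_i=x/(x+d_i)$, and let $\epsilon_1,\dots,\epsilon_{n+1}$ be independent standard normal variables. At penalty $x$, the variable $\sqrt{2xT}$ is distributed as the norm of the vector with coordinates
\[
\sqrt{w_i}\,\epsilon_i+z_i\sqrt{w_i(1-w_i)}\quad(i\le r),\qquad\epsilon_i\quad(i>r).
\]
Thus $N(x)=O((1+bx)^A)$ on $(0,\infty)$. For $x\ge1$ this vector is within $O(x^{-1/2})(1+\|\epsilon\|)$ of $\epsilon$. For $x\le2$ it is within $O(x^{1/2})(1+\|\epsilon\|)$ of $(0,\dots,0,\epsilon_{r+1},\dots,\epsilon_{n+1})$. Since $2A>1$, the mean value theorem gives
\begin{equation}\label{eq:N}
N(x)=\frac{\Gamma(2c_\pm)}{\Gamma(A)\Gamma(\alpha_\pm)}+O(x^{\mp1/2}).
\end{equation}
Here the lower sign applies to $x\le2$, and the upper sign applies to $x\ge1$ when $b=0$. On the same ranges, \eqref{eq:M} gives
\begin{equation}\label{eq:Mas}
\log\{x^{\alpha_\pm}M(x)\}=\text{constant}+O(x^{\mp1}).
\end{equation}

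Because $M$ decreases and $A>1/2$, formula \eqref{eq:ker} gives $\tilde S=O(e^{-|u-u'|/4-bx/4})$ everywhere. This is $O(e^{-(|u|+|u'|)/4})$ when $u$ and $u'$ have opposite signs, and also when both are positive and $b>0$. In the remaining quadrants, \eqref{eq:ker}--\eqref{eq:Mas} give
\[
\tilde S(u,u')=h_\pm(u-u')\big\{1+O(e^{-\min(|u|,|u'|)/2})\big\}.
\]
There $|u|+|u'|=|u-u'|+2\min(|u|,|u'|)=|u+u'|$, and $h_\pm(u)=O(e^{-|u|/4})$. So $\tilde S$ differs from the kernel of $S_0$ by $O(e^{-(|u|+|u'|)/4})$ on the whole plane. By \eqref{eq:proper}, $q$ decays at least exponentially at both ends. This proves the first assertion.

By Weyl's theorem, $S$ has essential spectrum $[0,\rho_e]$, so $\rho\ge\rho_e$. If $\rho=1$, then $1$ is an eigenvalue of $S$. A nonconstant $f$ then satisfies $E\{f(\lambda^{(1)})-f(\lambda^{(0)})\}^2=0$ in stationarity. This is impossible because the transition density is positive.

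\begin{lemma}\label{l3}
The function $G(\zeta)=W(\rho_e+\zeta^2-S_0)^{-1}W$, defined for $\mathrm{Re}\,\zeta>0$, extends analytically in operator norm to a disc around $0$, and $G'(0)\ne0$.
\end{lemma}

\pf We treat the two half lines separately. If $\rho_\pm<\rho_e$, the corresponding block is analytic in $\zeta^2$ near $0$. Now let $\rho_\pm=\rho_e$. Drop the sign from $\tau$ and $c$, and reflect if necessary so that $u,u'>0$. The product formula
\[
\tau(\omega)=\rho_e\prod_{j\ge0}\Big(1+\frac{\omega^2}{(c+j)^2}\Big)^{-1}
\]
shows that the only real zero of $\rho_e-\tau$ is a double zero at the origin. Also $\tau$ decays exponentially, uniformly in closed substrips of $|\mathrm{Im}\,\omega|<c$. We can therefore choose $\delta\in(0,c)$ such that $\rho_e-\tau$ has no other zero in $|\mathrm{Im}\,\omega|\le\delta$.

Put $z=\rho_e+\zeta^2$. For small $|\zeta|$, Rouch\'e's theorem shows that $z-\tau$ has exactly two zeros $\pm i\kappa(\zeta)$ in this strip. Inverting $\zeta=\{\tau(i\kappa)-\rho_e\}^{1/2}$ shows that $\kappa$ can be taken analytic and odd, with $\kappa'(0)>0$.

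For small $\zeta>0$, the operator $(z-S_\pm)^{-1}-z^{-1}I$ has kernel $g(u-u')-g(u+u')$, where
\[
g(u)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\omega|u|}\,\tau(\omega)}{z\{z-\tau(\omega)\}}\,d\omega .
\]
Move the contour to $\mathrm{Im}\,\omega=\delta$. The new integral is bounded uniformly in $u$ and analytic in $z$ near $\rho_e$, so it is even in $\zeta$. Since $i\tau'(i\kappa)\kappa'=2\zeta$, the pole at $i\kappa$ contributes $\kappa'e^{-\kappa|u|}/(2\zeta)$ to $g$. Its contribution to the kernel is
\[
\frac{\kappa'}{2\zeta}\big(e^{-\kappa|u-u'|}-e^{-\kappa(u+u')}\big)
=\kappa'(0)^2\min(u,u')-\kappa'(0)^3uu'\zeta+\cdots .
\]
This is analytic at $\zeta=0$ and is $O((u+u')e^{|\kappa|(u+u')})$. After multiplication by $e^{-\eta(u+u')}$, both parts of the kernel are analytic in Hilbert--Schmidt norm on a disc where $|\kappa|<\eta/2$. This block of $G'(0)$ has the nonzero kernel $-\kappa'(0)^3uu'e^{-\eta(u+u')}$.

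\begin{lemma}\label{l4}
There is $\gamma\in\{0,1/2,3/2\}$, equal to $0$ if $\rho>\rho_e$, such that for every bounded $f$ the limit
\[
\Lambda f=\lim_{t\to\infty}t^\gamma\rho^{-t}(Q^tf-Ef)
\]
exists in $L^1(\pi)$. Moreover, $\ip{f}{\Lambda f}>0$ for some $f=1_{(x,\infty)}$.
\end{lemma}

\pf We first show that
\begin{equation}\label{eq:L}
t^\gamma\rho^{-t}WS^tW\to L\ne0\quad\text{in operator norm}.
\end{equation}
If $\rho>\rho_e$, then $\rho$ is an isolated eigenvalue of $S\ge0$. Thus $\rho^{-t}S^t$ converges to its eigenprojection, and \eqref{eq:L} holds with $\gamma=0$.

Let $\rho=\rho_e$, and put $F(\zeta)=W(\rho+\zeta^2-S)^{-1}W$ for $\mathrm{Re}\,\zeta>0$. The resolvent identity and Lemma \ref{l2} give
\begin{equation}\label{eq:res}
F=G+GVF=G+FVG,\qquad (I-GV)^{-1}=I+FV.
\end{equation}
By Lemma \ref{l3} and the analytic Fredholm theorem, $F=(I-GV)^{-1}G$ is meromorphic near $0$. Since $\|F(\zeta)\|\le\zeta^{-2}$ for $\zeta>0$, its Laurent series has the form $\sum_{j\ge-2}F_j\zeta^j$.

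The coefficients $F_{-2}$, $F_{-1}$ and $F_1$ cannot all vanish. Indeed, if $F_{-2}=F_{-1}=0$, then \eqref{eq:res} holds at $\zeta=0$, so $I+F_0V$ and its adjoint $I+VF_0$ are invertible. Differentiating \eqref{eq:res} then gives
\[
F_1=(I+F_0V)\,G'(0)\,(I+VF_0)\ne0.
\]

Consider the spectral measure of $S$, multiplied on both sides by $W$. Its atom at $\rho$ is $\lim_{\zeta\downarrow0}\zeta^2F(\zeta)=F_{-2}$. By Stone's formula, for $v_0$ small and $0<v<v_0$ its density at $\rho-v$ is
\[
\frac{F(-i\sqrt v)-F(i\sqrt v)}{2\pi i}=\frac1\pi\big\{F_{-1}v^{-1/2}-F_1v^{1/2}\big\}+O(v^{3/2}).
\]
The rest of the spectrum contributes $O((\rho-v_0)^t)$ to $WS^tW$. For $\nu>0$,
\[
\int_0^{v_0}(\rho-v)^tv^{\nu-1}\,dv\sim\Gamma(\nu)\rho^{t+\nu}t^{-\nu}.
\]
So \eqref{eq:L} holds with $\gamma=0$, $1/2$ or $3/2$, according as the first nonzero operator among $F_{-2},F_{-1},F_1$ is the first, second or third.

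For bounded $f$, the function $\tilde f=W^{-1}f\sqrt q$ lies in $L^2(\mathbb R)$, and
\[
W\sqrt q\,(Q^tf-Ef)=WS^tW\tilde f\qquad(t\ge1).
\]
By the Cauchy--Schwarz inequality, $\|g\|_1\le\|W^{-1}\sqrt q\|_{L^2(\mathbb R)}\|W\sqrt q\,g\|_{L^2(\mathbb R)}$ for every $g$. Hence \eqref{eq:L} gives convergence in $L^1(\pi)$, and $\ip f{\Lambda f}=\ip{\tilde f}{L\tilde f}_{L^2(\mathbb R)}$. The functions $\tilde f$ arising from indicators of half lines span a dense subspace. Since $L\ge0$ and $L\ne0$, the last claim follows.

\begin{lemma}\label{l5}
Suppose that $s>0$ and that $E\lambda^s$ and $E\lambda^{-1}$ are finite, so that $A>1$. Let $J(x)=\ip{\lambda^s}{1_{(x,\infty)}}$ and $B\sim\mathrm{Beta}(A,s)$. Then
\begin{align}
\ip{\lambda^s}{Q1_{(x,\infty)}}&=E\,J(x/B),\label{eq:id1}\\
\ip{\lambda^{-1}}{Q1_{(0,x)}}&=\ip{\lambda^{-1}}{1_{(0,x)}}-\frac{\pi(x)}{A-1}.\label{eq:id2}
\end{align}
\end{lemma}

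\pf Put $T_b=b+T$, and let $X_\nu$ denote a Gamma$(\nu,1)$ variable independent of $\beta$. For $j\in\{s,-1\}$, conditioning on $\beta$ gives
\begin{align*}
\ip{\lambda^j}{Q1_{(x,\infty)}}&=E\big[E(\lambda^j|\beta)\Pr(X_A>xT_b|\beta)\big],\\
\ip{\lambda^j}{1_{(x,\infty)}}&=E\big[E(\lambda^j|\beta)\Pr(X_{A+j}>xT_b|\beta)\big],
\end{align*}
and likewise for the complementary events. The variable $X_A$ has the law of $BX_{A+s}$ with independent factors, which proves \eqref{eq:id1}. For \eqref{eq:id2}, use $E(\lambda^{-1}|\beta)=T_b/(A-1)$, together with
\[
\Pr(X_{A-1}<v)-\Pr(X_A<v)=\frac{v^{A-1}e^{-v}}{\Gamma(A)},\qquad
\pi(x)=E\Big[\frac{T_b^Ax^{A-1}e^{-xT_b}}{\Gamma(A)}\Big].
\]

\begin{lemma}\label{l6}
Assume conditions (i) and (ii) of Theorem \ref{t2}, and put $\rho_s=R(A,A+2s)$. There is $c>0$ such that every nondecreasing $f\in L^2(\pi)$ with mean zero satisfies
\[
\rho_s\|f\|_2^2-\ip f{Qf}\ge c\,\|f\|_1^2.
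\]
\end{lemma}

\pf The two conditions imply the moment assumptions of Lemma \ref{l5}. Condition (ii) says that $x^sJ(x)$ is nonincreasing on $[m,\infty)$, so $J(x/B)\le B^sJ(x)$ there. Since $EB^s=\rho_s$, identity \eqref{eq:id1} gives
\begin{equation}\label{eq:right}
\ip{\lambda^s}{Qg}\le\rho_s\ip{\lambda^s}{g}
\end{equation}
for $g=1_{(x,\infty)}$ with $x\ge m$. By taking mixtures, \eqref{eq:right} holds on the cone of bounded nondecreasing functions that vanish on $(0,m]$.

The operator $Q_+=1_{(m,\infty)}Q1_{(m,\infty)}$ is self-adjoint and nonnegative, and it preserves this cone by Lemma \ref{l1}. Each $g$ in the cone is at most a constant times $\lambda^s$. Iterating \eqref{eq:right} therefore gives $\ip g{Q_+^tg}=O(\rho_s^t)$. If $\|g\|_2=1$, Jensen's inequality for the spectral measure gives $\ip g{Q_+g}^t\le\ip g{Q_+^tg}$. Letting $t\to\infty$, we obtain
\begin{equation}\label{eq:r2}
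\ip g{Qg}\le\rho_s\|g\|_2^2
\end{equation}
on the cone.

Put $\rho'=1-s^2/(A-1)$. Condition (i) and \eqref{eq:id2} give $\ip{\lambda^{-1}}{Qg}\le\rho'\ip{\lambda^{-1}}g$ for $g=1_{(0,x)}$ with $x\le m$. The same argument, with $\lambda^{-1}$ in place of $\lambda^s$, shows that
\begin{equation}\label{eq:l2}
\ip g{Qg}\le\rho'\|g\|_2^2
\end{equation}
for bounded nonincreasing $g$ that vanish on $[m,\infty)$. We have $\rho'<\rho_s$, because
\[
1-\rho_s\le-\log\rho_s\le s^2(\log\Gamma)''(A)=s^2\sum_{j\ge0}\frac1{(A+j)^2}<\frac{s^2}{A-1}.
\]

By truncating and recentering, it suffices to treat bounded $f$. Write $g=f-f(m)=g_+-g_-$, where $g_\pm$ are the positive and negative parts. Since $\ip{g_+}{Qg_-}\ge0$, inequalities \eqref{eq:r2} and \eqref{eq:l2} give
\[
\ip g{Qg}\le\rho_s\|g\|_2^2-(\rho_s-\rho')\|g_-\|_2^2.
\]
As $f=g-Eg$, it follows that
\[
\rho_s\|f\|_2^2-\ip f{Qf}\ge(1-\rho_s)(Eg)^2+(\rho_s-\rho')\|g_-\|_2^2.
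\]
Finally, $\|f\|_1\le\|g\|_1+|Eg|\le2|Eg|+2\|g_-\|_2$, which proves the lemma.

\begin{lemma}\label{l7}
Assume \eqref{eq:data}. In this lemma let $u=\log(\lambda/\lambda_*)$ and $w_i=\lambda/(\lambda+d_i)$, and put
\[
\ell(u)=\frac12\sum_{i=1}^r(\log w_i-z_i^2w_i).
\]
Fix $\delta\in(0,1/4]$ and $D>0$. As $H_*\to\infty$, the probability that
\begin{equation}\label{eq:score}
\ell'\ge D\text{ on }(-\infty,-\delta],\qquad\ell''<0\text{ on }[-\delta,\delta],\qquad\ell'<0\text{ on }[\delta,\infty)
\end{equation}
tends to one, uniformly in $n$, $K$, $\xi$ and $\lambda_*$.
\end{lemma}

\pf All implied constants in this proof are absolute, and we take $H_*\ge1$. Under \eqref{eq:data}, $z_i^2=(1+d_i/\lambda_*)\epsilon_i^2$ with independent standard normal $\epsilon_i$. Extend these to an infinite independent sequence. Let $v_i=1-w_i$, so that $v_i'=-v_iw_i$, and define
\[
H=\sum_{i\le r}v_i^2,\qquad X=\sum_{i\le r}v_i(1-\epsilon_i^2),\qquad Y=\sum_{i\le r}v_i^2\epsilon_i^2 .
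\]
Then $H$ is decreasing and $H(0)=H_*$. Since $z_i^2w_i=\epsilon_i^2\{1+(e^u-1)v_i\}$,
\begin{equation}\label{eq:lp}
2\ell'=X-(e^u-1)Y.
\end{equation}
Let $\vartheta=\inf_{k\ge1}k^{-1}\sum_{i\le k}\epsilon_i^2$. This variable has a fixed law, and it is positive almost surely by the strong law. Because $v_i$ is nonincreasing in $i$, summation by parts gives $Y\ge\vartheta H$ for all $u$.

We now bound $X$ on three ranges. Write $\chi=(1-\epsilon_i^2)_{i\le r}$. We use $E(p^T\chi)^2=2\|p\|^2$ for a fixed vector $p$, and $\|(p/\|p\|^2)'\|=\|p'\|/\|p\|^2$ for a nonvanishing curve $p(u)$.

\smallskip
\noindent\textbf{Case 1: $u\ge0$.} With $p=e^uv$ we have $X/(e^uH)=p^T\chi/\|p\|^2$ and $p_i'=p_iv_i\ge0$. Hence
\[
\frac{\|p'\|}{\|p\|^2}\le\frac{\min(1,\|v\|)}{\|p\|}\le\min(H_*^{-1/2},e^{-u})\le H_*^{-1/4}e^{-u/2}.
\]
Bounding the supremum by the value at $0$ plus the integral of the absolute derivative gives
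\begin{equation}\label{eq:c1}
E\sup_{u\ge0}\frac{|X|}{e^uH}=O(H_*^{-1/4}).
\end{equation}

\noindent\textbf{Case 2: $u\le0$.} For $Z=X/H$, we have $\sup Z^2\le Z(0)^2+2\int|ZZ'|$. Therefore
\[
E\sup_{u\le0}Z^2\le\frac2{H_*}+4\int_{-\infty}^0\|v'\|H^{-3/2}\,du .
\]
Let $I_k$ be the interval of $u\le0$ on which exactly $k$ of the $v_i$ exceed $1/2$, and let $\sigma_k=(\sum_{i>k}v_i^2)^{1/2}$. On $I_k$ we have $H\ge\max(H_*,k/4)$ and
\[
\|v'\|\le\sum_{i\le k}v_iw_i+\sigma_k
\le2\sum_{i\le k}v_i^2w_i+\sigma_k^2+\sigma_k1_{\{\sigma_k\le1\}}
\le-H'+\sigma_k1_{\{\sigma_k\le1\}}.
\]
The last step uses $w_i\ge1/2$ for $i>k$. For the same reason $\sigma_k'\le-\sigma_k/2$ on $I_k$, so $\int_{I_k}\sigma_k1_{\{\sigma_k\le1\}}\,du\le2$. It follows that
\begin{equation}\label{eq:c2}
E\sup_{u\le0}\frac{X^2}{H^2}\le\frac2{H_*}+\frac8{\sqrt{H_*}}+8\sum_{k\ge0}\max(H_*,k/4)^{-3/2}=O(H_*^{-1/2}).
\end{equation}

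\noindent\textbf{Case 3: $|u|\le1/4$.} We have $|v_i'|\le v_i$ and $|v_i''|\le v_i$, so $e^{-1/2}\le H/H_*\le e^{1/2}$ on this range. Since $\sup|X'|\le|X'(0)|+\int|X''|$,
\begin{equation}\label{eq:c3}
E\sup_{|u|\le1/4}\frac{|X'|}{H}=O(H_*^{-1/2}).
\end{equation}
Also $|Y'|\le2Y$ and $e^u-2|e^u-1|\ge1/4$ here.

\smallskip
From \eqref{eq:lp} and $Y\ge\vartheta H$ we now obtain
\begin{align*}
2\ell'&\le e^uH\{|X|/(e^uH)-(1-e^{-\delta})\vartheta\}&&(u\ge\delta),\\
2\ell'&\ge H\{(1-e^{-\delta})\vartheta-|X|/H\}&&(u\le-\delta),\\
2\ell''&\le H\{|X'|/H-\vartheta/4\}&&(|u|\le\delta).
\end{align*}
Since $H\ge H_*$ for $u\le0$, the lemma follows from \eqref{eq:c1}--\eqref{eq:c3} and Markov's inequality.

\section{Appendix B: Proof of Theorems}

\noindent\textbf{Proof of Theorem \ref{t1}}\\
Take $\rho$ and $\gamma$ as in Appendix A. Lemmas \ref{l2} and \ref{l4} give $\rho_e\le\rho<1$ and part (b). With $\phi$ as in Lemma \ref{l1}, the density of $(\beta^{(t)},\lambda^{(t)})$ with respect to $\Pi$ is the function $(UU^*)^{t-1}\phi$ of $\beta$. Hence
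\begin{equation}\label{eq:D}
D_t(\lambda_0)=\tfrac12E\big|(UU^*)^{t-1}(\phi-1)\big|.
\end{equation}
On mean zero functions, $UU^*$ has the same norm $\rho$ as $U^*U$. Since $E\phi=1$, we have $E(\phi-1)^2\le\sup\phi$. Part (c) now follows from the Cauchy--Schwarz inequality, Lemma \ref{l1} and $2(2\pi)^{1/4}>3$.

The function $g=U^*\phi$ is bounded with mean one, and for $t\ge2$ equation \eqref{eq:D} reads $D_t(\lambda_0)=\frac12E|U(Q^{t-2}g-1)|$. As $U$ is a contraction in $L^1$, Lemma \ref{l4} gives
\[
t^\gamma\rho^{-t}D_t(\lambda_0)\to C(\lambda_0)=\tfrac12\rho^{-2}E|U\Lambda g|<\infty.
\]

It remains to show positivity. Choose $f=1_{(x,\infty)}$ with $\ip f{\Lambda f}>0$. The function $\Lambda f$ is nonzero and has mean zero. It is an $L^1$ limit of nondecreasing functions, so it has a nondecreasing version. By Lemma \ref{l1}, $Q\Lambda f$ is strictly increasing and has at most one zero. Also
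\[
D_{t+1}(\lambda_0)\ge|Q^{t+1}f(\lambda_0)-Ef|=|\ip g{Q^tf-Ef}|.
\]
Multiplying by $t^\gamma\rho^{-t}$ and taking limits gives $\rho\,C(\lambda_0)\ge|\ip g{\Lambda f}|=|Q\Lambda f(\lambda_0)|$. This proves (a). By (c), inequality \eqref{eq:ge} holds with this $\rho$, and by (a) it fails for every smaller constant.

\bigskip
\noindent\textbf{Proof of Theorem \ref{t2}}\\
Let $f=1_{(x,\infty)}-E1_{(x,\infty)}$ and $\mu_t=\ip f{Q^tf}$. By Lemma \ref{l1}, each $Q^tf$ is nondecreasing and nonconstant, so Lemma \ref{l6} gives $\mu_{2t+1}\le\rho_s\mu_{2t}$. The $\mu_t$ are the moments of the spectral measure of $f$, and $\mu_{t+1}/\mu_t$ converges to the largest point of its support. This measure is therefore carried by $[0,\rho_s]$. Such functions $f$ span a dense subspace of the mean zero functions, so $\rho\le\rho_s=R(A,A+2s)$.

If $b=0$ and $s=-a/2$, then $A+2s=\alpha_+$. Thus $\rho\le\rho_s=\rho_+\le\rho_e\le\rho$, which gives the value of $\rho$ in \eqref{eq:exact}.

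To find $\gamma$, let $\varepsilon>0$ and $g=\sum_{t\ge0}(\rho+\varepsilon)^{-t-1}Q^tf$. The series converges in $L^2(\pi)$. Its sum is nondecreasing, has mean zero and solves $(\rho+\varepsilon-Q)g=f$. By Lemma \ref{l6} and $|f|\le1$,
\[
\ip fg\ge\rho\|g\|_2^2-\ip g{Qg}\ge c\|g\|_1^2\ge c\ip fg^2 .
\]
So $\ip fg\le1/c$, and letting $\varepsilon\downarrow0$ gives $\sum_t\rho^{-t}\mu_t<\infty$. By Lemma \ref{l4}, we can choose $x$ so that $t^\gamma\rho^{-t}\mu_t$ has a positive limit. Hence $\gamma>1$, which leaves only $\gamma=3/2$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}}\\
Since $r\ge H_*$, the posterior is proper once $H_*>-2a$. Let $s=-a/2$. Choose $\delta\in(0,1/4]$ and $D>1-a$, depending only on $a$, such that
\begin{equation}\label{eq:choice}
e^{2\delta(1-a)}\Big(2\delta+\frac1{D-1+a}\Big)\le\frac1{s^2}.
\end{equation}
By Lemma \ref{l7}, the event \eqref{eq:score} has probability at least $1-\varepsilon$ when $H_*$ exceeds a threshold depending only on $a$ and $\varepsilon$. On this event, $\ell$ increases up to a point $\hat u\in(-\delta,\delta)$ and decreases afterwards. Put $m=\lambda_*e^{\hat u}$.

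By \eqref{eq:pi}, $\pi(\lambda)\propto\lambda^{a-1}\exp\{\ell(\log(\lambda/\lambda_*))\}$. For $\lambda\ge x\ge m$ this gives $\pi(\lambda)\le\pi(x)(\lambda/x)^{-2s-1}$, and integration yields condition (ii).

For $x\le m$ and $v\ge0$, \eqref{eq:score} gives
\[
\frac{\pi(xe^{-v})}{\pi(x)}\le\exp\{(1-a)v-D\max(v-2\delta,0)\}.
\]
The integral of the left side over $v>0$ is $\pi(x)^{-1}\int_0^x\lambda^{-1}\pi(\lambda)\,d\lambda$. The integral of the right side is at most the left side of \eqref{eq:choice}. This proves condition (i), and Theorem \ref{t2} gives \eqref{eq:exact}.

\end{document}
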